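\documentclass[twocolumn]{autart}
\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}

\def\bR{\mathbb{R}}
\def\bE{\mathbb{E}}
\def\bL{\mathbf{L}}
\def\cG{\mathcal{G}}
\def\cP{\mathcal{P}}
\def\cV{\mathcal{V}}
\def\cW{\mathcal{W}}
\def\cX{\mathcal{X}}
\def\diag{\mathrm{diag}}
\def\col{\mathrm{col}}
\def\dd{\mathrm{d}}
\def\qed{\hfill \vrule height6pt width 6pt depth 0pt}

\begin{document}
\begin{frontmatter}

\title{An Elementary Convergence Proof for Cooperative Source Seeking in Quadratic Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short, self-contained convergence proof for the distributed stochastic extremum seeking (ES) controller of Li, You and Song. As in their theorem, the graph is undirected and connected, and the fields are concave quadratics with a strictly concave sum. A change of variables and a covariance bound replace the stochastic averaging theory. We show that, as the time scale $\epsilon$ of the excitation tends to zero, the vehicles approach a neighborhood of the source exponentially, with probability tending to one, on every horizon of length $o(1/\epsilon)$. The exponent stated in the original theorem is too large in general. We give a counterexample, identify the sharp threshold for the exponent, and recover the original estimate whenever it is true. The argument extends to strongly connected directed graphs when a design parameter is small, a restriction that is also used in the original proof and cannot be dropped.
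\end{abstract}
\end{frontmatter}

\section{Introduction}

This paper revisits the problem of steering a group of vehicles to the maximizer of a sum of unknown scalar fields, when each vehicle senses one field and knows only where its neighbors are relative to itself. Think of two robots searching for a fire, one carrying a thermometer and the other a gas detector. \citet{li2020} solve this problem by distributed stochastic extremum seeking (DSES) controllers. Their main theorem\footnote{Proposition 5 in arXiv:1901.07716. Its extension to directed graphs is Proposition 6 there.} asserts exponential convergence in probability for quadratic fields and undirected graphs, over a horizon that grows as the excitation becomes faster. We are interested in proving it from first principles.

The first difficulty is that the closed loop is random and not globally Lipschitz. The original proof computes an average system by the ergodic theorem, and returns to the closed loop through a global existence theorem and the averaging theory of \citet{liu2010}. That theory passes from almost sure approximation on fixed intervals to the divergence of exit times, and then extracts a horizon that is not explicit. We use none of these results. For quadratic fields, the closed loop is exactly a linear system plus a term that is linear in one centered signal. The deviation from the linear system is bounded, path by path, by a low-pass filtered copy of that signal, and a second moment shows that this copy is small.

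The second is the decay rate of the average system, which is the proportional-integral flow of \citet{wang2010}. Its exponential stability is known under assumptions like ours, see \citet[Corollary 5.2]{cisneros2020} and \citet{li2024}. For quadratic fields, the standard eigenvector identity for saddle point matrices suffices \citep{benzi2005,benzi2006}, see also \citet[Proposition 2.1]{cisneros2020}. The spectrum also reveals that the exponent in \citet{li2020} is incorrect in general, so that their theorem cannot be proved as printed. We prove it for every exponent below the sharp threshold, with no restriction on the gains, and we characterize when the printed estimate holds.

Our tools have classical sources. The change of variables is a version of the filtered near-identity transformation of deterministic averaging, see \citet{bogoliubov1961} and \citet[Section 10.6]{khalil2002}. Averaging of random differential equations through mixing is studied in \citet{geman1979}. For ES with periodic excitation, \citet{zhu2022} and \citet{yang2023} replace averaging theorems by direct estimates, the latter by variation of constants. Our contribution is to combine these ideas into a complete proof for the DSES controllers. The shortest alternative that we know joins the eigenvector identity to the general theory of \citet{liu2010}. Here that theory is replaced by the two short Steps 3 and 4 below, which also yield an explicit horizon and a bound on the failure probability.

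The paper proceeds as follows. Section \ref{sec:form} recalls the problem. Section \ref{sec:main} proves the main result and states its extension to directed graphs under a small-parameter condition. Section \ref{sec:exam} contains two counterexamples, and Section \ref{sec:conc} concludes.

{\bf Notation}: We write $x=\col(x_i)$ for the stack of $x_1,\ldots,x_n$ and $[x;p]$ for the stack of two vectors. The transpose is $x'$, the conjugate transpose is $x^{\mathsf H}$, and $\|\cdot\|$ is the Euclidean or induced norm. The initial time is $0$. The letter $C$ denotes deterministic constants that may change from line to line. They never depend on $\epsilon$, $\delta$, the time or the horizon.

\section{Problem Formulation}\label{sec:form}

In this section, we recall the setting of \citet{li2020}.

\subsection{The cooperative source seeking problem}

Vehicle $i\in\cV=\{1,\ldots,n\}$ moves according to $\dot z_i=u_i$ in $\bR^m$ and measures the value $f_i(z_i)$ of its own field. All vehicles should approach the source position
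\begin{equation}\label{eq:source}
z^*\in\arg\max_z\sum\nolimits_{i=1}^n f_i(z).
\end{equation}

\subsection{Networked multi-vehicle systems}

The interaction graph $\cG$ has weights $a_{ij}\ge0$ and Laplacian $L$. With $\bL=L\otimes I_m$, we have $(\bL x)_i=\sum_j a_{ij}(x_i-x_j)$. The graph is undirected if $L=L'$.

\begin{assum}\label{as:graph}
The graph $\cG$ is strongly connected.
\end{assum}

Zero is then a simple eigenvalue of $L$, with a positive left eigenvector $\xi$ normalized by $\sum_i\xi_i=1$, and the other eigenvalues have positive real parts \citep{ren2008}. Thus $\bR^{mn}$ is the direct sum of the kernel of $\bL$, which consists of the consensus vectors $1_n\otimes x_1$, and its range
$$\cW=\Big\{x:\sum\nolimits_i\xi_ix_i=0\Big\}.$$
Moreover, $\xi'L=0$ gives
\begin{equation}\label{eq:D}
D(x):=\sum_i\xi_ix_i'(\bL x)_i=\frac12\sum_{i,j}\xi_ia_{ij}\|x_i-x_j\|^2,
\end{equation}
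which vanishes only at consensus. For undirected graphs, $\xi_i=1/n$.

\subsection{The objective of this work}

We keep the controllers unchanged. Our aim is to establish their convergence with the correct rate, without invoking an ergodic theorem, an averaging theorem or a stability theorem for distributed optimization.

\section{Distributed Stochastic ES Controller Analysis}\label{sec:main}

In this section, we treat undirected graphs in full and then turn to directed ones.

\subsection{The DSES controller for undirected graphs}

Fix $\alpha,\beta,\gamma,g,h>0$. The excitation is $s_i=\sin(\eta_i)$, taken entrywise, where
\begin{equation}\label{eq:ou}
\dd\eta_i=-\frac1\epsilon\eta_i\,\dd t+\frac g{\sqrt\epsilon}\,\dd w_i
\end{equation}
and the $w_i$ are independent standard Brownian motions in $\bR^m$. The controller is
\begin{equation}\label{eq:ctrl}
\left\{\begin{aligned}
u_i&=-\alpha(\bL(z+v))_i+\beta s_i\Delta_i+\gamma\,\dd s_i/\dd t,\\
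\dot v_i&=(\bL z)_i,\\
\dot e_i&=h\Delta_i,\qquad \Delta_i=f_i(z_i)-e_i,
\end{aligned}\right.
\end{equation}
where $e_i$ is the state of a washout filter and $\dd s_i$ is the It\^o differential. This differential cancels in the error $\tilde z_i=z_i-\gamma s_i-z^*$, which obeys
\begin{equation}\label{eq:loop}
\left\{\begin{aligned}
\dot{\tilde z}&=-\alpha\bL(\tilde z+\gamma s+v)+\beta\,\col(s_i\Delta_i),\\
\dot v&=\bL(\tilde z+\gamma s).
\end{aligned}\right.
\end{equation}

By a bounded initial condition we mean that, for some $R$ independent of $\epsilon$, the norms of $z(0),v(0),e(0)$ are at most $R$, and $\eta(0)$ is independent of $w$ with $\bE\|\eta(0)\|\le R$. This allows a deterministic or a stationary start of \eqref{eq:ou}. Constants may depend on $R$, as they do in \citet{li2020}.

\subsection{Convergence analysis}

The assumption on the fields is that of \citet{li2020}.

\begin{assum}\label{as:field}
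For each $i$, $f_i(z)=-\frac12z'H_iz+b_i'z+c_i$ with $H_i$ symmetric positive semi-definite, and $\sum_iH_i$ is positive definite.
\end{assum}

Along each path of $\eta$, the equations for $(\tilde z,v,e)$ are locally Lipschitz ordinary differential equations and have a unique maximal solution. We do not presume that it is global, and we count all errors as infinite from an escape time onward.

Let $\kappa=\frac\gamma2(1-\exp(-g^2))$, $H^d=\diag(H_1,\ldots,H_n)$ and
$$M=\alpha\bL+\kappa\beta H^d,\qquad A=\begin{bmatrix}-M&-\alpha\bL\\ \bL&0\end{bmatrix}.$$
We always regard $A$ as an operator on its invariant subspace $\cX=\bR^{mn}\times\cW$, and denote by $-\lambda_*$ the largest real part of its eigenvalues there. Since $\sum_i\nabla f_i(z^*)=0$, there is a unique $v^*$ with
$$\alpha\bL v^*=\kappa\beta\,\col(\nabla f_i(z^*)),\qquad v(0)-v^*\in\cW.$$
Put $y=[\tilde z;v-v^*]$, which stays in $\cX$ by \eqref{eq:loop}. The average trajectory is $y^a(t)=\exp(At)y(0)$, and $\tilde z^a$ denotes its first block.

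\begin{prop}\label{prop:main}
Let $\cG$ be undirected, let Assumptions \ref{as:graph} and \ref{as:field} hold, and apply the controller \eqref{eq:ctrl} from a bounded initial condition. Then $M$ is positive definite, $\lambda_*>0$, and
\begin{equation}\label{eq:track}
\cP\Big\{\sup_{t\le T}\|y(t)-y^a(t)\|>\delta\Big\}\le\frac{C\epsilon T}{\delta^3}
\end{equation}
for all $\epsilon,T>0$ and $\delta\in(0,1)$. Moreover, let $T(\epsilon)\to\infty$ and $\epsilon T(\epsilon)\to0$ as $\epsilon\to0$, e.g., $T(\epsilon)=\lceil\epsilon^{-1/2}\rceil$. For each $\lambda\in(0,\lambda_*)$ there is $\rho>0$ such that, for all $\delta>0$ and $i\in\cV$,
\begin{equation}\label{eq:main}
\lim_{\epsilon\to0}\cP\big\{\|\tilde z_i(t)\|\le\rho\exp(-\lambda t)+\delta,\ \forall t\in[0,T(\epsilon)]\big\}=1.
\end{equation}
\end{prop}

Since $\|z_i-z^*\|\le\|\tilde z_i\|+\gamma\sqrt m$, the vehicles gather near the source up to the amplitude of the excitation. One horizon serves all gains, all tolerances and all initial conditions. The relation of $\lambda_*$ to the exponent of \citet{li2020} is settled in Corollary \ref{cor:rate}.

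{\em Proof of Proposition \ref{prop:main}}: There are four steps, and only the last one involves the dynamics of $\eta$.

{\em Step 1: An exact decomposition of \eqref{eq:loop}.}

Expanding the quadratic $f_i$ at $\hat z_i=z^*+\tilde z_i$ gives
\begin{equation}\label{eq:taylor}
\begin{aligned}
s_i\Delta_i={}&\kappa\nabla f_i(\hat z_i)+(\gamma s_is_i'-\kappa I_m)\nabla f_i(\hat z_i)\\
&+(f_i(\hat z_i)-e_i)s_i-\tfrac{\gamma^2}2(s_i'H_is_i)s_i.
\end{aligned}
\end{equation}
Collect the entries of $s_i$, $\gamma s_is_i'-\kappa I_m$ and $(s_i'H_is_i)s_i$, $i\in\cV$, in one vector $\psi=\Psi(\eta)$. The map $\Psi$ is bounded and Lipschitz, and
\begin{equation}\label{eq:center}
\bE\Psi(\zeta)=0\quad\text{for }\zeta\sim N(0,\tfrac{g^2}2I_{mn}).
\end{equation}
Indeed, the first and third groups of entries are odd functions. For the second, the sines of the coordinates $\zeta_k$ are independent and centered, and $\gamma\bE\sin^2\zeta_k=\frac\gamma2(1-\bE\cos2\zeta_k)=\kappa$.

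Since $\nabla f_i(\hat z_i)=\nabla f_i(z^*)-H_i\tilde z_i$, substituting \eqref{eq:taylor} into \eqref{eq:loop} yields
\begin{equation}\label{eq:split}
\dot y=Ay+B\psi,
\end{equation}
where the matrix $B=B(\tilde z,e)$ has polynomial entries and its columns lie in $\cX$.

{\em Step 2: Stability of $A$.}

Both terms of $M$ are positive semi-definite. If $x'Mx=0$, then $x=1_n\otimes x_1$ by \eqref{eq:D} and $x_1'(\sum_iH_i)x_1=0$, so $x=0$. Hence $M$ is positive definite. Let $[x;p]$ be an eigenvector of $A$ in the complexification of $\cX$, i.e.,
\begin{equation}\label{eq:eig}
\sigma x=-Mx-\alpha\bL p,\qquad \sigma p=\bL x.
\end{equation}
Then $x\ne0$, because $\bL$ is injective on $\cW$. Multiply the first equation by $x^{\mathsf H}$ and use $x^{\mathsf H}\bL=\bar\sigma p^{\mathsf H}$ to get
\begin{equation}\label{eq:energy}
\sigma\|x\|^2+\alpha\bar\sigma\|p\|^2=-x^{\mathsf H}Mx<0.
\end{equation}
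Thus $\mathrm{Re}\,\sigma<0$, so $\lambda_*>0$. For each fixed $\lambda\in(0,\lambda_*)$, it follows that
\begin{equation}\label{eq:decay}
\|\exp(At)\|\le C\exp(-\lambda t)\quad\text{on }\cX.
\end{equation}

{\em Step 3: A pathwise bound on $y-y^a$.}

Define $q$ by $\dot q=-q+\psi$ and $q(0)=0$, and set $\theta=y-y^a-Bq\in\cX$. The term $B\psi$ of \eqref{eq:split} cancels in the derivative of $\theta$:
\begin{equation}\label{eq:theta}
\dot\theta=A\theta+(AB+B-\dot B)q,\qquad\theta(0)=0.
\end{equation}
Let $[0,\tau)$ be the maximal interval on which the solution exists and $\|y-y^a\|<1$. On it, $\|y\|\le C$ by \eqref{eq:decay}. Hence $|f_i(z_i)|\le C$, and $\dot e_i=h(f_i(z_i)-e_i)$ gives $|e_i|\le C$. So $\dot y$ and $\dot e$, and therefore $B$ and $\dot B$, are bounded by deterministic constants. Variation of constants in \eqref{eq:theta}, with \eqref{eq:decay}, now gives a deterministic $C_0$ such that
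\begin{equation}\label{eq:path}
\|y(t)-y^a(t)\|\le\|\theta\|+\|Bq\|\le C_0\max_{[0,t]}\|q\|
\end{equation}
for $t<\tau$. Suppose that $C_0\max_{[0,T]}\|q\|\le\delta<1$. Then, up to time $T$, the solution cannot escape and $\|y-y^a\|$ cannot reach $1$. Thus $\tau>T$ and $\|y-y^a\|\le\delta$ on $[0,T]$.

{\em Step 4: The signal $q$ is small.}

Let $t_1\le t_2$ and $a=\exp(-(t_2-t_1)/\epsilon)$. By \eqref{eq:ou}, $\eta(t_2)=a\eta(t_1)+W$, where $W\sim N(0,(1-a^2)\frac{g^2}2I_{mn})$ is independent of $\eta(t_1)$. In particular, $\bE\|\eta(t)\|\le C$ for all $t$. Take $\zeta$ as in \eqref{eq:center}, independent of $(\eta(t_1),W)$. Then $a\zeta+W$ has the law of $\zeta$ and is independent of $\eta(t_1)$, so $\bE[\psi(t_1)'\Psi(a\zeta+W)]=0$. Subtracting this zero gives
$$\begin{aligned}
|\bE[\psi(t_1)'\psi(t_2)]|&\le C\,\bE\|\Psi(a\eta(t_1)+W)-\Psi(a\zeta+W)\|\\
&\le Ca\,\bE\|\eta(t_1)-\zeta\|\le Ca.
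\end{aligned}$$
Since $q(t)=\int_0^t\exp(t_1-t)\psi(t_1)\dd t_1$, we obtain
$$\bE\|q(t)\|^2\le C\!\int_0^t\!\!\int_0^t\!\exp\Big(t_1-t-\frac{|t_2-t_1|}\epsilon\Big)\dd t_2\,\dd t_1\le C\epsilon.$$
Finally, $\frac{\dd}{\dd t}\|q\|^3=3\|q\|\,q'(\psi-q)\le C\|q\|^2$, and therefore
$$\bE\max_{[0,T]}\|q\|^3\le C\int_0^T\bE\|q(t)\|^2\dd t\le C\epsilon T.$$
Markov's inequality and Step 3 prove \eqref{eq:track}. As $\|y^a(t)\|\le\rho\exp(-\lambda t)$ for some $\rho$ by \eqref{eq:decay}, taking $T=T(\epsilon)$ proves \eqref{eq:main}. \qed

\citet{li2020} state \eqref{eq:main}, for some diverging horizon, with $\lambda$ equal to the smallest eigenvalue $\lambda_1$ of $M$. They deduce this rate from an inequality of the form
$$\tfrac12\|\tilde z^a(t)\|^2\le V(0)-\lambda_1\int_0^t\|\tilde z^a(t_1)\|^2\dd t_1.$$
The deduction fails, because Gronwall's lemma does not apply to a negative kernel, and Section \ref{sec:ex1} shows that the conclusion fails too. The next result describes exactly what is true.

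\begin{cor}\label{cor:rate}
In the setting of Proposition \ref{prop:main}, the following hold.
\begin{enumerate}
\renewcommand{\labelenumi}{\rm(\alph{enumi})}
\item Fix $\rho,\lambda>0$ and a deterministic initial condition, including $\eta(0)$. Then \eqref{eq:main} holds for all $\delta>0$ if and only if $\|\tilde z_i^a(t)\|\le\rho\exp(-\lambda t)$ for all $t\ge0$. Necessity holds for every diverging horizon.
\item If $\lambda>\lambda_*$, there is an initial condition for which no $\rho$ makes \eqref{eq:main} true for all $\delta$ and $i$.
\item If $\rho$ is allowed to depend on $\delta$, then \eqref{eq:main} holds with $\lambda=\lambda_1$.
\item If $n\ge2$ and $\mu$ is the smallest positive eigenvalue of $L$, then $\lambda_*\ge\min\{\lambda_1/2,\ \alpha\mu^2/\|M\|\}$.
\end{enumerate}
\end{cor}

By (a), the bound \eqref{eq:track} yields the original estimate in every instance where it is valid. The argument for (d) is of the kind used in \citet{benzi2006}.

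{\em Proof of Corollary \ref{cor:rate}}: (a) Sufficiency follows from \eqref{eq:track}. Conversely, suppose that $\|\tilde z_i^a(t_1)\|>\rho\exp(-\lambda t_1)+2\delta$ for some $t_1$ and $\delta\in(0,1)$. Then \eqref{eq:track} with $T=t_1+1$ shows that the probability in \eqref{eq:main} tends to zero.

(b) Take $\mathrm{Re}\,\sigma=-\lambda_*$ in \eqref{eq:eig}. Since $x\ne0$, the real or the imaginary part of $\exp(\sigma t)[x;p]$ has a first block that is not $O(\exp(-\lambda t))$. Every point of $\cX$ is a possible value of $y(0)$, so (a) applies.

(c) Take $\rho,\lambda$ from Proposition \ref{prop:main} and $t_\delta\ge0$ with $\rho\exp(-\lambda t_\delta)\le\delta/2$. Then $\rho\exp(-\lambda t)+\delta/2\le\rho\exp(\lambda_1(t_\delta-t))+\delta$ for all $t\ge0$. Apply \eqref{eq:main} with $\delta/2$.

(d) If $\sigma$ is not real, the imaginary part of \eqref{eq:energy} gives $\|x\|^2=\alpha\|p\|^2$, and the real part gives $\mathrm{Re}\,\sigma\le-\lambda_1/2$. If $\sigma\in(-\lambda_1,0)$, then $M+\sigma I$ is positive definite, so $p\ne0$. Eliminating $x$ from \eqref{eq:eig} gives
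$$-\sigma\|p\|^2=\alpha(\bL p)^{\mathsf H}(M+\sigma I)^{-1}\bL p\ge\frac{\alpha\mu^2}{\|M\|}\|p\|^2.$$
All remaining eigenvalues are at most $-\lambda_1$. \qed

\subsection{Extension to directed graphs}

For a directed graph, \citet{li2020} keep the equations for $v$ and $e$ and use
\begin{equation}\label{eq:ctrld}
\left\{\begin{aligned}
u_i&=-\alpha(\bL(\varphi z+v))_i+\frac\beta{r_{ii}}s_i\Delta_i+\gamma\,\dd s_i/\dd t,\\
\dot r_i&=\sum\nolimits_ja_{ij}(r_j-r_i).
\end{aligned}\right.
\end{equation}
Here $\varphi=\varrho+(1+\alpha)/(\alpha\varrho)$ with $\varrho>0$, $r_i(0)$ is the $i$-th unit vector of $\bR^n$, and $r_{ii}$ is the $i$-th entry of $r_i$.

Let $n\ge2$, $K=\kappa\beta\,\diag(H_1/\xi_1,\ldots,H_n/\xi_n)$ and
$$A_\infty=\begin{bmatrix}-\alpha\varphi\bL-K&-\alpha\bL\\ \bL&0\end{bmatrix}.$$
Denote by $-\lambda_\infty$ the largest real part of an eigenvalue of $A_\infty$ on $\cX$, and by $\ell$ the smallest real part of a nonzero eigenvalue of $L$. Since $D$ is positive definite on $\cW$, we can fix $k>0$ such that
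\begin{equation}\label{eq:k}
Q(p):=\kappa\beta\,p'H^dp\le kD(p),\qquad\forall p\in\cW.
\end{equation}

\begin{prop}\label{prop:dir}
Let Assumptions \ref{as:graph} and \ref{as:field} hold, and apply the controller \eqref{eq:ctrld} from a bounded initial condition. Suppose that
\begin{equation}\label{eq:small}
k\varrho\,(\nu^2+1/\alpha)<4\nu,\qquad\nu:=1+\varrho^2,
\end{equation}
which is true for all sufficiently small $\varrho$. Then $\lambda_\infty>0$. For each $\lambda\in(0,\min\{\lambda_\infty,\ell\})$ there is $\rho>0$ such that \eqref{eq:main} holds for all $\delta>0$, all $i\in\cV$ and every horizon $T(\epsilon)$ as in Proposition \ref{prop:main}.
\end{prop}

Appendix \ref{app} contains the proof. The original statement does not mention that $\varrho$ is small, but its proof assumes so, and Section \ref{sec:ex2} shows that some restriction is necessary. The original exponent is the minimum of $\ell$ and an unspecified positive constant.

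\section{Illustrative Examples}\label{sec:exam}

In this section, we show that our two amendments to the original statements are unavoidable. Throughout, $m=1$ and $f_i(z)=-z^2/2$, so that $z^*=0$. We take $\eta(0)=0$ and $e(0)=0$.

\subsection{An undirected graph}\label{sec:ex1}

Let $n=2$, $a_{12}=a_{21}=1$ and $\alpha=1$. Then $\lambda_1=\kappa\beta$, and the eigenvalues of $A$ on $\cX$ are $-\kappa\beta$ and the roots of
$$\sigma^2+(2+\kappa\beta)\sigma+4=0.$$
For $\kappa\beta=3$, the roots are $-1$ and $-4$. Hence $\lambda_*=1$, whereas $\lambda_1=3$. Starting from $z(0)=[1;-1]$ and $v(0)=0$, we find
$$\tilde z_1^a(t)=\tfrac43\exp(-4t)-\tfrac13\exp(-t).$$
By Corollary \ref{cor:rate}(a), no $\rho$ and no diverging horizon make \eqref{eq:main} true with $\lambda=\lambda_1$ for all $\delta$. Moreover, $\lambda_*\sim4/(\kappa\beta)$ as $\beta\to\infty$. Thus a larger gain can slow the convergence, and the bound in Corollary \ref{cor:rate}(d) is asymptotically exact here.

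\subsection{A directed graph}\label{sec:ex2}

Let $\cG$ be the directed cycle on six nodes with unit weights, and fix any $\alpha,\varrho>0$. All $r_{ii}(t)$ coincide and tend exponentially to $1/6$, and $L$ has the eigenvalue $\omega=\exp(\mathrm i\pi/3)$. On the corresponding mode, the average system \eqref{eq:aved} of the appendix is homogeneous, with matrix
$$\begin{bmatrix}-\alpha\varphi\omega-\kappa\beta/r_{11}(t)&-\alpha\omega\\ \omega&0\end{bmatrix}.$$
The eigenvalues of its limit solve $\sigma^2+(\alpha\varphi\omega+6\kappa\beta)\sigma+\alpha\omega^2=0$. For large $\beta$ they are distinct, and one of them is
$$\sigma=-\alpha\omega^2/(6\kappa\beta)+O(\beta^{-2}),$$
with eigenvector $[\sigma;\omega]$. Its real part is positive, since $\mathrm{Re}\,\omega^2=-1/2$.

We use Levinson's theorem \citep[Chapter 3, Theorem 8.1]{coddington1955}: if $A_0$ has distinct eigenvalues and $\int_0^\infty\|E(t)\|\dd t<\infty$, then for each eigenpair $(\sigma,y_0)$ of $A_0$, the equation $\dot y=(A_0+E(t))y$ has a solution with $\exp(-\sigma t)y(t)\to y_0$. Taking a real or imaginary part, we obtain an average trajectory with $\tilde z^a$ unbounded. On a fixed time interval, Step 3 needs no stability, so $y\to y^a$ uniformly there in probability. As in Corollary \ref{cor:rate}(a), no $\rho,\lambda>0$ make \eqref{eq:main} true for all $\delta$ and $i$. Hence Proposition \ref{prop:dir} is false without a condition on $\varrho$.

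\section{Conclusion}\label{sec:conc}

We have proved the convergence of the DSES controller for quadratic fields on connected undirected graphs by a Taylor expansion, an eigenvector identity, a change of variables and a covariance bound. The proof covers every horizon of length $o(1/\epsilon)$ and corrects the exponent. Its stochastic part applies unchanged to strongly connected directed graphs under condition \eqref{eq:small}.

\appendix
\section{Proof of Proposition \ref{prop:dir}}\label{app}

We first show that $\lambda_\infty>0$, using the Lyapunov function of \citet{li2020} and completing a square. Let $\langle x,p\rangle=\sum_i\xi_ix_i'p_i$, so that $D(x)=\langle x,\bL x\rangle$, $Q(x)=\langle x,Kx\rangle$ and $K$ is self-adjoint. Along a trajectory $[x;p]$ of $A_\infty$ in $\cX$, put
$$V=\tfrac12\langle x,x\rangle+\tfrac12\langle\varrho x+p,\varrho x+p\rangle,\qquad\chi=\nu x+\varrho p.$$
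We have $\varrho x+p=(\chi-x)/\varrho$ and, by the choice of $\varphi$, $\dot x=-\bL(\alpha\chi+x)/\varrho-Kx$. With $S=\alpha D(\chi)+D(x)$, this gives
$$\begin{aligned}
-\dot V&=-\langle\chi,\dot x\rangle-\langle\varrho x+p,\bL x\rangle=S/\varrho+\langle\chi,Kx\rangle\\
&=\frac S\varrho-\frac{Q(\varrho p)}{4\nu}+\nu Q\Big(x+\frac{\varrho p}{2\nu}\Big).
\end{aligned}$$
Since $\sqrt D$ is a seminorm and $\varrho p=\chi-\nu x$, the Cauchy--Schwarz inequality yields $D(\varrho p)\le(\nu^2+1/\alpha)S$. By \eqref{eq:k} and \eqref{eq:small}, there is thus $c_0>0$ with
$$-\dot V\ge c_0S+\nu Q\Big(x+\frac{\varrho p}{2\nu}\Big).$$
If the right side vanishes, then $D(p)=0$, so $p=0$ because $p\in\cW$. Then $D(x)=Q(x)=0$, and $x=0$ by Assumption \ref{as:field}. Hence $V$ and $-\dot V$ are positive definite quadratic forms on $\cX$, and $\lambda_\infty>0$.

Now fix $\lambda\in(0,\min\{\lambda_\infty,\ell\})$ and $\ell_0\in(\lambda,\ell)$. The number $r_{ii}(t)$ is the $i$-th diagonal entry of $\exp(-Lt)$. It is positive, since the off-diagonal entries of $-L$ are nonnegative, and $\|\exp(-Lt)-1_n\xi'\|\le C\exp(-\ell_0t)$. Therefore $1/r_{ii}$ and its derivative are bounded, and
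$$|1/r_{ii}(t)-1/\xi_i|\le C\exp(-\ell_0t).$$
The vector $\col(\nabla f_i(z^*)/\xi_i)$ lies in $\cW$. So we can define $v^*$ by $\alpha\bL v^*=\kappa\beta\,\col(\nabla f_i(z^*)/\xi_i)$ and $v(0)-v^*\in\cW$, and again put $y=[\tilde z;v-v^*]$. Substituting \eqref{eq:taylor} into the closed loop gives
$$\dot y=A(t)y+d(t)+B\psi.$$
Here $A(t)$ is $A_\infty$ with each $\xi_i$ in $K$ replaced by $r_{ii}(t)$,
$$d(t)=\big[\kappa\beta\,\col\big((1/r_{ii}(t)-1/\xi_i)\nabla f_i(z^*)\big);0\big],$$
and $B$ is polynomial in $\tilde z$, $e$ and the $1/r_{ii}$, with columns in $\cX$. Both $\|A(t)-A_\infty\|$ and $\|d(t)\|$ are at most $C\exp(-\ell_0t)$.

Let $\Phi$ be the transition matrix of $A(t)$ on $\cX$. Variation of constants around $A_\infty$ and Gronwall's lemma give, for $t\ge t_1\ge0$,
\begin{equation}\label{eq:Phi}
\begin{aligned}
&\exp(\lambda(t-t_1))\|\Phi(t,t_1)\|\\
&\quad\le C\exp\Big(C\int_0^\infty\|A(t_2)-A_\infty\|\dd t_2\Big)\le C.
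\end{aligned}
\end{equation}
Since $\ell_0>\lambda$, the solution of the average system
\begin{equation}\label{eq:aved}
\dot y^a=A(t)y^a+d(t),\qquad y^a(0)=y(0),
\end{equation}
satisfies $\|y^a(t)\|\le\rho\exp(-\lambda t)$ for some $\rho$. The term $d$ cancels in $y-y^a$, so \eqref{eq:theta} holds with $A(t)$ in place of $A$. Step 3 then applies with \eqref{eq:Phi} in place of \eqref{eq:decay}, and Step 4 is unchanged. This proves \eqref{eq:track} for the controller \eqref{eq:ctrld}, and \eqref{eq:main} follows. \qed

\end{document}
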